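# On the Price of Adaptive Weighted Aggregation in Federated Learning with Stale Client Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAWARE stores a moving average of each client's updates and steps along their minimum-norm convex combination. Its analysis relies on the decay of *client consensus*, the squared norm of the aggregated update. We determine which constant server steps $\eta$ guarantee this decay for $L$-smooth non-convex clients with exact gradients and one local step. With $N$ clients, uniform sampling rate $p$ and moving-average rate $\alpha$, the threshold is
$$\eta^* L=\frac{2\alpha p}{2-\alpha p}\,\bigl(1+O(N^{-1/2})\bigr).$$
Below this window, average consensus decays as $1/T$. Above it, for every horizon $T$ we construct an instance on which, with high probability, every client's loss grows to at least order $T/\mathrm{polylog}\,T$. Uniform weights on the same memory tolerate any $\eta L<2$ once $N$ is large. Under full participation we also quantify the transition between the two rules. If the weights stay within chi-square divergence $\chi^2$ of uniform, then $1/(\eta^*L)$ equals $\frac{\chi}{\sqrt{1+\chi^2}}\cdot\frac{1-\alpha}{\alpha}$, up to an additive $\frac12+\frac{2}{\alpha N}$. In that setting, the AWARE plug-in can also make a convergent momentum method diverge.

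## 1 Introduction

In federated learning (FL), a server trains a model from updates computed by many clients, of which only a fraction is available in each round (McMahan et al., 2017). Two server-side responses to client heterogeneity are common. One keeps a memory of absent clients, and the other adapts the aggregation weights.

FedAWARE (Zeng et al., 2025) combines them. It keeps a moving average for each client and chooses the weights that minimize the norm of the aggregate. Its convergence bounds are useful when the client consensus dynamics decays polynomially, which is postulated in their Property 4.1. Its robustness to partial participation is argued by treating $(1-\alpha p)^2$ as negligible, although this quantity is about $0.9$ in their main experiments. This raises the question: *how much stale memory can adaptive weights tolerate?*

We answer it for smooth non-convex objectives, exact gradients, one local step and a constant server step. Let $\tau=1/(\alpha p)-1$ be the mean age of the memory. We show that *FedAWARE can be guaranteed to converge only up to a step of about $1/(L(\tau+\frac12))$, and this constant is exact as $N\to\infty$* (Corollary 4.1). The result includes $\alpha=1$, where there is no momentum and all staleness comes from random sampling.

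Memory alone does not explain the restriction, since it disappears for uniform weights as $N$ grows. Under full participation, we show that *the cost of memory is scaled by $\chi/\sqrt{1+\chi^2}$*, where $\chi^2$ bounds the weight divergence that appears in Corollary 4.1 of Zeng et al. (our Corollary 4.2). Both lower bounds come from one construction. In it, every step is a descent direction for every stored update, yet all client losses increase in the long run.

## 2 Preliminaries & Related Works

We minimize $f=\frac1N\sum_{i=1}^N f_i$ with $N\ge2$.

**Assumption 2.1.** Each $f_i$ has an $L$-Lipschitz gradient, and $f_i(x^0)-\inf f_i\le\Delta$.

In each round, a set $S^t$ of $pN$ clients is sampled uniformly, independently of the past. Let $I_i^t$ indicate that $i\in S^t$, and write $g_i^t=\nabla f_i(x^t)$. Let $\Lambda$ be a nonempty, closed, convex, permutation-invariant subset of the probability simplex. It contains $u=\mathbf 1/N$. The server runs
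$$
\begin{aligned}
&\textbf{Memory: } m_i^t=(1-\alpha I_i^t)\,m_i^{t-1}+\alpha I_i^t\,g_i^t;\\
&\textbf{Server: } \lambda^t\in\arg\min_{\lambda\in\Lambda}\Big\|\sum_i\lambda_im_i^t\Big\|,\quad d^t=\sum_i\lambda_i^tm_i^t,\quad x^{t+1}=x^t-\eta d^t .
\end{aligned}\tag{1}
$$
Here $\alpha\in(0,1]$ and $m_i^{-1}=g_i^0$, the initialization used in the analysis of Zeng et al. When $\Lambda$ is the simplex, (1) is FedAWARE with one exact local step and $\eta=\eta_l\eta_g$. When $\Lambda=\{u\}$, it is their non-adaptive ablation with uniform weights. Between these lie the sets
$$\Lambda_\chi=\{\lambda\text{ in the simplex}:N\|\lambda-u\|^2\le\chi^2\}.$$
Throughout,
$$\gamma=\alpha p,\qquad \tau=\frac{1-\gamma}{\gamma},\qquad \nu=\frac2\gamma\sqrt{\frac{\alpha(1-p)}{N-1}} .$$

**Definition 2.1 (Safe step).** Fix $N,\alpha,p,\Lambda$ and $L$. A step $\eta$ is *safe* if there is a constant $C$ such that
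$$\Psi_T:=\frac1T\sum_{t<T}\mathbb E\|d^t\|^2\le \frac{CL\Delta}T$$
for all $T$ and all instances, in any dimension, that satisfy Assumption 2.1. We write $\eta^*$ for the supremum of the safe steps.

**Stale memory in federated optimization.** SAG (Schmidt et al., 2017), MIFA (Gu et al., 2021) and FedVARP (Jhunjhunwala et al., 2022) reuse stored gradients with weights that do not depend on those gradients. Our upper bounds use the standard delayed-gradient argument (Lian et al., 2015) and the heavy-ball energy (Zavriev and Kostyuk, 1993). Heavy ball can cycle on a single objective (Lessard et al., 2016; Goujaud et al., 2025), but in our normalization this requires $\eta L\ge2$. Our examples fail at steps of order $\alpha p/L$.

**Minimum-norm weighting.** The minimum-norm direction is that of multi-objective steepest descent (Fliege and Svaiter, 2000; Désidéri, 2012). Hu et al. (2022) use it in FL with weights restricted to a neighborhood of a prior. MoCo (Fernando et al., 2023) applies it to moving averages, and Chen (2026) sharpens the analysis of an exact variant of MoCo.

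The closest stability result is due to Attouch and Garrigos (2015). They prove that an inertial minimum-norm flow dissipates energy when its squared friction exceeds its mass times $L$. Sonntag and Peitz (2022) modify the flow to avoid that condition. These convergence results give sufficient conditions and refresh every objective continually. We give necessary conditions as well, and we treat randomly refreshed memories and restricted weight sets.

## 3 Proposed Construction

The construction places curvature where the aggregation weights do not detect it.

**Definition 3.1 (Hidden curvature).** A pair $(\lambda^*,h^*)\in\Lambda\times[-1,1]^N$ is *admissible* if

- (i) $p=1$ and $\langle\lambda^*,h^*\rangle=0$, or
- (ii) $\lambda_i^*h_i^*=0$ for every $i$.

Its *gain* is $\kappa=\frac1N\sum_ih_i^*$.

Normalize $L=1$, put $A=\eta(\tau+\frac12)$, and fix an admissible pair with $A\kappa>1$. Choose $\epsilon\in(0,1)$ with $A(1-\epsilon)\kappa>1+2\epsilon$. Let $(\lambda^{(j)},h^{(j)})$, $j\in[N]$, be the cyclic shifts of the pair. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $W=\mathbf 1^\perp$, and let $e_i$ be the standard basis vectors.

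On $x=(z,w)\in\mathbb R\times W\cong\mathbb R^N$, with $x^0=0$, define
$$f_i(z,w)=\delta\,\psi_i(z)+\big\langle e_i-\mu(z),\,\Theta(y)\big\rangle,\qquad y=Gw+\Phi(z).\tag{2}$$
Here $D$ is a large integer, $\delta=D^{-20}$, and $G\ge 1$ is a constant. The map $\Theta:W\to W$ is smooth, has compact support, and equals the identity on the unit ball. The functions $\mu,\Phi,\psi$ are defined next, and Lemma A.3 fixes the constants.

**A loop that dictates the weights.** Since $\kappa>0$, we have $\lambda^*\ne u$. Average $\lambda^*$ over the permutations that fix one of its largest coordinates. By symmetry, $\Lambda$ then contains the $N$ points $u+\epsilon_0(e_i-u)$ for some $\epsilon_0>0$. Hence $u$ is interior to $\Lambda$ within $u+W$.

Place $N$ disjoint closed *windows* of length 4 inside $(1,P-1)$. Take a smooth $P$-periodic loop $\mu^\circ$ in $\Lambda$ that is constant on $[-1,1]$, equals $\lambda^{(j)}$ on window $j$, and visits those $N$ points. Set
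$$\mu=(1-D^{-6})\mu^\circ+D^{-6}u .$$
Near $y=0$, the $w$-component of $\sum_i\lambda_i\nabla f_i$ is $G(\lambda-\mu(z))$. Norm minimization therefore forces $\lambda^t\approx\mu(z^t)$.

**A curved track.** On each window, place a copy of a smooth function $a$ supported in its interior, with $|a|\le1-\epsilon$, $\int a=0$, and $a=1-\epsilon$ on some subinterval. Let $\mathbf a=a\,\Pi h^{(j)}$ on window $j$ and $\mathbf a=0$ elsewhere, extended periodically. Define $\Phi(0)=0$ and
$$\Phi'(z)=\int_0^z\mathbf a-D^{-3}(\mu(z)-u).$$
The second term is a weak feedback that corrects sampling errors. The track $\{y=0\}$ has tangent $b=(1,-\Phi'/G)$. Put
$$n=\|b\|^2,\qquad h_i=\langle e_i-\mu,\Phi''\rangle .$$
Then $\langle\mu,h\rangle=0$, $\Pi h=\Phi''$, and
$$h_i=a\,(h_i^{(j)}-D^{-6}\kappa)\ \text{ on window } j,\qquad h_i=O(D^{-3})\ \text{ off the windows}.\tag{3}$$

**A speed profile.** Let $v=v_0+\varphi$, where $v_0>0$ is small. In each window, $\varphi\ge0$ is a smooth bump of integral 1 supported where $a=1-\epsilon$. Elsewhere $\varphi=0$. Set $\psi_i(0)=0$ and
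$$\psi_i'=v\,(Ah_i-n)\quad(z\ge0),\qquad \psi_i'(z)=\psi_i'(0)\quad(z<0).\tag{4}$$
The function $\psi_i$ is smooth because $\psi_i'$ is constant near $0$.

## 4 Convergence Guarantees and Their Limits

We first give conditions under which consensus decays, and then show how little they can be relaxed. All proofs are in Appendix A.

### 4.1 When Client Consensus Decays

**Theorem 4.1.** Under Assumption 2.1, define $\Gamma$ in any of the following ways.

- (a) For any $\Lambda$ and $p$, let $\Gamma=\eta L(\frac12+\tau+\nu)$.
- (b) For $p=1$, let $\Gamma=\eta L(\frac12+\bar\kappa\tau)$, where $\bar\kappa=\min_{0\le c\le2}\max_{\lambda\in\Lambda}\|u-c\lambda\|_1$.
- (c) For $\Lambda=\{u\}$ and any $p$, let $\Gamma=\frac12\eta L+(\nu\eta L)^2$.

If $\Gamma<1$, then (1) satisfies
$$\Psi_T\le\frac{(1+2\eta L\tau)\,\Delta}{(1-\Gamma)\,\eta T}.$$

### 4.2 When Client Consensus Cannot Be Guaranteed

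**Theorem 4.2.** Suppose an admissible pair has gain $\kappa$ with $\eta L\kappa(\tau+\frac12)>1$. There is $c>0$, depending only on $N,\alpha,p,\Lambda,\eta L$ and the pair, with the following property.

For every $T\ge2$ there are $C^\infty$ objectives on $\mathbb R^N$ that have bounded gradients and satisfy Assumption 2.1, such that with probability at least $1-1/T$, for all $t\le T$ and all $i$,
$$\|d^t\|^2\ge\varepsilon L\Delta,\qquad \min_{\lambda\in\text{simplex}}\Big\|\sum_k\lambda_k\nabla f_k(x^t)\Big\|^2\ge\varepsilon L\Delta,\qquad f_i(x^t)-f_i(x^0)\ge(\varepsilon t-1)\Delta,$$
where $\varepsilon=c(\log T)^{-40}$. If $p=1$, a single instance satisfies these inequalities for all $t\ge0$ with $\varepsilon=c$.

Thus no uniform rate $T^{-c'}$ with $c'>0$ holds at such steps. Because the gradients are bounded, the instances also satisfy the bounded dissimilarity assumption of Zeng et al.

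**Corollary 4.1 (FedAWARE under client sampling).** If $\Lambda$ is the simplex, then for all $\alpha$ and $p$,
$$\frac{N-1}{N}\Big(\tau+\frac12\Big)\le\frac1{\eta^*L}\le\tau+\frac12+\nu .$$
Hence $\eta^*L=\frac{2\alpha p}{2-\alpha p}(1+O(N^{-1/2}))$, uniformly in $\alpha$ and $p$.

In contrast, $\nu\to0$ as $N\to\infty$ with $\alpha,p$ fixed. By Theorem 4.1(c), every $\eta L<2$ is then eventually safe for uniform weights.

**Corollary 4.2 (Price of adaptivity).** Let $p=1$, $\Lambda=\Lambda_\chi$ and $\kappa_\chi=\chi/\sqrt{1+\chi^2}$. Then
$$\Big(\kappa_\chi-\frac2N\Big)\Big(\tau+\frac12\Big)\le\frac1{\eta^*L}\le\kappa_\chi\tau+\frac12 .$$

The ratio of the two bounds tends to 1 when $\kappa_\chi\tau$ and $\kappa_\chi N$ both grow. For small $\alpha$ and $N\ge1/\alpha$, *a step of order $1/L$ remains available exactly when $\chi=O(\alpha)$*.

**The AWARE extension.** Zeng et al. also propose projecting another optimizer's direction onto the line spanned by $d^t$. We apply this to FedAvgM (Hsu et al., 2019).

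**Corollary 4.3.** Let $p=1$. Let FedAvgM use the direction $\tilde d^t=(1-\alpha)\tilde d^{t-1}+\alpha\nabla f(x^t)$ with $\tilde d^{-1}=\nabla f(x^0)$. Every $\eta L<2$ is safe for this method. With the AWARE extension at the same $\alpha$, every $\eta L>\frac{N}{N-1}\cdot\frac{2\alpha}{2-\alpha}$ admits an instance satisfying Assumption 2.1 on which all client losses tend to $+\infty$.

### 4.3 Why Do Adaptive Weights Pay for Staleness?

The following intuition guides the proofs. Suppose the model moves steadily and client $i$ has curvature $h_i$ along the motion. Its memory reports a slope that is $\tau$ rounds old. If $\langle m_i,d\rangle=\|d\|^2$, its loss changes in one round by about
$$\eta\|d\|^2\big(\eta(\tau+\tfrac12)h_i-1\big).$$
Steady motion requires $\sum_i\lambda_ih_i=0$, since otherwise the aggregate slope would change. With uniform weights, this constraint cancels the curvature term in the global loss. With adaptive weights it can hold while the average curvature is positive. Rotating the clients' roles then spreads the increase over all of them.

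## 5 Evaluation of the Bounds

The table evaluates Theorem 4.1(a), Corollary 4.1 and Theorem 4.1(c) at $N=100$. Its entries are proved bounds on $\eta L$, and no experiments were run. The third row uses the values of $N,\alpha,p$ from the main experiments of Zeng et al.

| $\alpha$ | $p$ | FedAWARE safe below | FedAWARE unsafe above | Uniform weights safe below |
|---|---|---|---|---|
| 0.5 | 1 | 0.666 | 0.674 | 2 |
| 1 | 0.1 | 0.087 | 0.107 | 0.46 |
| 0.5 | 0.1 | 0.045 | 0.052 | 0.33 |
| 0.1 | 0.1 | 0.0094 | 0.0102 | 0.15 |

**Limitations.** The thresholds are worst-case statements for constant steps, exact gradients and one local step. They do not predict failure on any particular dataset. The hard instances are non-convex, and for $p<1$ they depend on the horizon. Corollary 4.2 is proved only for full participation. Finally, safety concerns consensus: with adaptive weights, a small $d^t$ does not imply a small $\nabla f(x^t)$.

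## 6 Conclusion

In the setting studied, we have located the server step at which FedAWARE's consensus guarantee ends, with a constant that is exact for many clients. Beyond it, no analysis under the same assumptions can establish a uniform polynomial decay. The restriction comes from the interaction of stale memory with moving weights, and under full participation it is governed by their $\chi^2$ divergence.

## Appendix A Proofs

### A.1 Useful Lemmas

Let $r_i^t=g_i^t-m_i^t$. A bar denotes the uniform average over clients. For $t<0$, set $x^t=x^0$ and $r_i^t=0$, and draw dummy samples $S^t$. By (1),
$$r_i^t=(1-\alpha I_i^t)\,q_i^t,\qquad q_i^t:=r_i^{t-1}+g_i^t-g_i^{t-1}.\tag{5}$$
Optimality of $\lambda^t$ gives
$$\sum_i\lambda_i\langle m_i^t,d^t\rangle\ge\|d^t\|^2\quad\text{for all }\lambda\in\Lambda.\tag{6}$$
For a random sequence $X$, write $[\![X]\!]^2=\sum_{t=0}^{T-1}\mathbb E\|X^t\|^2$.

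**Lemma A.1 (Memory error).** Let $\omega^t=\frac\alpha N\sum_i(I_i^t-p)q_i^t$. Then
$$[\![\omega]\!]\le\sqrt\gamma\,\nu\eta L[\![d]\!],\qquad [\![\bar r]\!]\le(\tau+\nu)\eta L[\![d]\!].$$

*Proof.* The vector $q_i^t$ is determined before $S^t$ is drawn, and $\mathbb E(1-\alpha I_i^t)^2\le1-\gamma$. Hence $[\![q_i]\!]\le\sqrt{1-\gamma}\,[\![q_i]\!]+\eta L[\![d]\!]$, so $[\![q_i]\!]\le2\eta L[\![d]\!]/\gamma$.

The $\omega^t$ are martingale differences. The variance formula for sampling without replacement gives
$$\mathbb E\|\omega^t\|^2\le\frac{\alpha^2p(1-p)}{N-1}\cdot\frac1N\sum_i\mathbb E\|q_i^t\|^2,$$
which proves the first claim.

Averaging (5) gives $\bar r^t=(1-\gamma)\bar q^t-\omega^t$, and therefore
$$\bar r^t=\sum_{k=1}^t(1-\gamma)^k(\bar g^{t-k+1}-\bar g^{t-k})-\sum_{k=0}^t(1-\gamma)^k\omega^{t-k}.$$
By the triangle inequality, the first sum has $[\![\cdot]\!]$-norm at most $\tau\eta L[\![d]\!]$. By orthogonality, the second has norm at most $[\![\omega]\!]/\sqrt\gamma$. ∎

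Define the weight of old memory and the truncated age by
$$\pi_{i,k}^t=\prod_{j=0}^{k-1}(1-\alpha I_i^{t-j}),\qquad \ell_i^t=\sum_{k=1}^D\pi_{i,k}^t .$$
Unrolling (5) gives
$$r_i^t=\sum_{k=1}^D\pi_{i,k}^t\,(g_i^{t-k+1}-g_i^{t-k})+\pi_{i,D}^t\,r_i^{t-D}.\tag{7}$$

**Lemma A.2 (Typical sampling).** Let $M=D^{12}$ and $D=\lceil C_0\log T\rceil$, where $C_0$ is large enough in terms of $N$ and $\gamma$. With probability at least $1-1/T$, for all $i$ and $0\le t\le T$,
$$\pi_{i,D}^t\le\delta^2,\qquad\Big|\frac1M\sum_{j=t}^{t+M-1}\ell_i^j-\tau\Big|\le2D^{-4}.\tag{8}$$
If $p=1$, then (8) holds for all $t$, for every sufficiently large $D$.

*Proof.* We have $\mathbb E\pi_{i,k}^t=(1-\gamma)^k$. By Markov's inequality, the first condition fails with probability at most $D^{40}(1-\gamma)^D$.

For large $D$, $|\mathbb E\ell_i^t-\tau|=\tau(1-\gamma)^D\le D^{-4}$. Split the $M$ ages by residue modulo $D$. Each class consists of $D^{11}$ independent variables in $[0,D]$. By Hoeffding's inequality, the second condition fails with probability at most $2De^{-2D}$. A union bound over $i$ and $t$ finishes the proof. If $p=1$, all these variables equal their means. ∎

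**Lemma A.3 (Valid instance).** The objects $G,\Theta,P,\mu^\circ,v_0$ in Section 3 can be chosen independently of $D$ so that the following holds for all large $D$. Each $f_i$ is 1-smooth, $\|\nabla f_i\|\le C$, $f_i\ge-C$, and $\psi_i(z)\ge cz-C$ for $z\ge0$. The constants $c,C>0$ do not depend on $D$.

*Proof.* For large $D$ we have $\|\Phi'\|\le4\sqrt N+1$ and $\|\Phi''\|\le\sqrt N$, whatever the loop. Choose $G$ so that $n\le1+\epsilon$.

Fix a smooth $\theta_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $\epsilon_1\in(0,1]$ and $R\ge1$, put
$$\theta(y)=\theta_0\big(\epsilon_1\log(\|y\|/R)\big),\qquad \Theta(y)=\theta(y)y .$$
Then $\|\Theta'-\theta I\|=O(\epsilon_1)$ and $\|\Theta''\|=O(1/R)$, with absolute constants.

For a unit vector $\xi=(\xi_z,\xi_w)$, let $\dot y=G\xi_w+\Phi'\xi_z$, so that $\|\dot y\|\le2G$. The second derivative of $f_i$ along $\xi$ is
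$$\xi_z^2\langle e_i-\mu,\Theta'\Phi''\rangle+\langle e_i-\mu,\Theta''[\dot y,\dot y]\rangle-2\xi_z\langle\mu',\Theta'\dot y\rangle-\xi_z^2\langle\mu'',\Theta\rangle+\delta\psi_i''\xi_z^2 .$$
We bound these terms in absolute value, choosing constants in order.

1. Choose $\epsilon_1$ so that the first term is at most $|h_i|+\epsilon/4$.
2. Choose $R$ so that the second is at most $\epsilon/4$.
3. Let $\mu^\circ$ traverse line segments between its prescribed points. Take $P$ large and the traversal slow enough that the third and fourth terms total at most $\epsilon/4$.
4. Choose $v_0$ with $v_0P(A+2)\le\epsilon$.

As $D\to\infty$, the last term tends to zero, and $|h_i|\le1-\epsilon+o(1)$ by (3). Hence $f_i$ is 1-smooth. Its gradient is bounded because $\Theta$ has compact support.

Since $\sum_jh_i^{(j)}=N\kappa$, equations (3) and (4) give, for large $D$,
$$\int_0^P\psi_i'\ \ge\ NA(1-\epsilon)(1-D^{-6})\kappa-N(1+\epsilon)-\epsilon\ \ge\ \epsilon .$$
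So $\psi_i\ge cz-C$ for $z\ge0$. For $z\le0$ we have $\psi_i\ge0$, because $\psi_i'(0)<0$. As $\Theta$ is bounded, $f_i\ge-C$. ∎

### A.2 Proof of Theorem 4.1

Smoothness gives $\|\nabla f(x^0)\|^2\le2L\Delta$ and
$$\sum_{t<T}\mathbb E\langle\bar g^t,d^t\rangle\le\frac\Delta\eta+\frac{\eta L}2[\![d]\!]^2.\tag{9}$$
In each case we bound the left side from below. Rearranging then gives the claim.

**(a)** By (6) with $\lambda=u$, we have $\langle\bar g^t,d^t\rangle\ge\|d^t\|^2+\langle\bar r^t,d^t\rangle$. By Lemma A.1 and the Cauchy–Schwarz inequality, the left side of (9) is at least $(1-(\tau+\nu)\eta L)[\![d]\!]^2$.

**(b)** For $p=1$,
$$r_i^t=\tau(m_i^t-m_i^{t-1}),\qquad \|r_i^t\|\le B^t:=\eta L\sum_{k=1}^t(1-\alpha)^k\|d^{t-k}\|,$$
and $[\![B]\!]\le\eta L\tau[\![d]\!]$. For $t\ge1$, apply (6) with $\lambda=\lambda^{t-1}$:
$$\sum_i\lambda_i^{t-1}\langle r_i^t,d^t\rangle\ge\tau\big(\|d^t\|^2-\langle d^{t-1},d^t\rangle\big)\ge\frac\tau2\big(\|d^t\|^2-\|d^{t-1}\|^2\big).$$
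Let $c$ attain $\bar\kappa$, and split $u=(u-c\lambda^{t-1})+c\lambda^{t-1}$. Then
$$\langle\bar r^t,d^t\rangle\ge-\bar\kappa B^t\|d^t\|+\frac{c\tau}2\big(\|d^t\|^2-\|d^{t-1}\|^2\big).$$
Also $\bar r^0=0$ and $\|d^0\|^2\le2L\Delta$. Summing, the left side of (9) is at least $(1-\bar\kappa\tau\eta L)[\![d]\!]^2-2\tau L\Delta$.

**(c)** Here $d^t=(1-\gamma)d^{t-1}+\gamma\bar g^t+\omega^t$ with $d^{-1}=\nabla f(x^0)$, and $\mathbb E\langle\omega^t,d^t\rangle=\mathbb E\|\omega^t\|^2$. Taking the inner product with $d^t$ gives
$$\mathbb E\langle\bar g^t,d^t\rangle\ge\mathbb E\|d^t\|^2+\frac\tau2\,\mathbb E\big(\|d^t\|^2-\|d^{t-1}\|^2\big)-\frac1\gamma\mathbb E\|\omega^t\|^2 .$$
By Lemma A.1, the left side of (9) is at least $(1-(\nu\eta L)^2)[\![d]\!]^2-\tau L\Delta$. ∎

### A.3 Proof of Theorem 4.2

Take $L=1$ and the instance (2), and work on the event (8). The argument is deterministic from here on. It uses block averaging, as in stochastic approximation (Kushner and Yin, 2003). Constants in $O(\cdot)$ do not depend on $D$ or $t$, and $D$ is large. Functions of $z$ are evaluated at $z^t$ unless indicated otherwise.

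Define
$$U=y/\delta,\qquad \sigma=v+\langle\mu',U\rangle/n,\qquad s^t=-d^t_z,\qquad \Delta z^t=z^{t+1}-z^t=\eta s^t .$$
Where $\|y\|<1$, we have $f_i=\delta\psi_i+\langle e_i-\mu,y\rangle$, and its third derivatives are $O(1)$. In this region,
$$\langle\nabla f_i,\xi\rangle=(\delta\psi_i'-\langle\mu',y\rangle)\,\xi_z+\langle e_i-\mu,\,G\xi_w+\Phi'\xi_z\rangle .\tag{10}$$
Averaging (10) and using $\langle\mu,\psi'\rangle=-vn$ gives the first identity below. Differentiating once more gives the second:
$$\sum_i\mu_i\nabla f_i=(-\delta n\sigma,\,0),\qquad \langle\nabla^2f_i\,b,b\rangle=h_i+\delta\psi_i''-\langle\mu'',y\rangle .\tag{11}$$

We prove the following statement by induction on $t$.

> **(H$_t$)** For $0\le j\le t$, $\|U^j\|\le D^{-1/2}$. For $0\le j<t$, $\;|s^j-\delta v(z^j)|\le\delta v_0/2$ and $\|d^j+s^jb(z^j)\|\le D^2\delta^2$.

It holds at $t=0$ because $y^0=0$. Assume (H$_t$), and set $s^j=0$ for $j<0$. The estimates derived below for round $t$ then hold for all earlier rounds as well.

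**Step 1: memory errors.** The last $D$ iterates lie within $O(D\delta)$ of $x^t$. For $1\le k\le D$, it follows that
$$g_i^{t-k+1}-g_i^{t-k}=\eta s^{t-k}\,\nabla^2f_i(x^t)\,b+O(D^2\delta^2).$$
Gradients are bounded, and hence so are memories. By (7), (8) and (11),
$$\|r_i^t\|=O(D\delta),\qquad\langle r_i^t,b\rangle=\eta h_i\sum_{k=1}^D\pi_{i,k}^ts^{t-k}+O(D^3\delta^2).\tag{12}$$

**Step 2: the weights are interior.** Since $\mu\in\Lambda$, (11) and (12) give $\|d^t\|\le\|\sum_i\mu_im_i^t\|=O(D\delta)$. The $w$-component of $d^t$ is $G(\lambda^t-\mu)+O(D\delta)$. Hence $\|\lambda^t-\mu\|=O(D\delta)$.

Within $u+W$, the set $\Lambda$ contains a ball of radius $\Omega(D^{-6})$ around $\mu$. So $\lambda^t$ is an interior minimizer, which means that
$$\langle m_i^t,d^t\rangle=\|d^t\|^2\quad\text{for every } i.\tag{13}$$
Subtract (13) for two clients $i,k$ and use (10) and (12). This gives
$$\langle e_i-e_k,\,Gd_w^t+\Phi'd_z^t\rangle=O(D\delta\|d^t\|).$$
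The vector $Gd_w^t+\Phi'd_z^t$ lies in $W$, which the differences $e_i-e_k$ span. Therefore
$$\|d^t+s^tb\|=O(D\delta\|d^t\|).\tag{14}$$

**Step 3: the speed.** By (14), $\langle d^t,b\rangle=-ns^t+O(D^2\delta^2)$. We also have $\langle d^t,b\rangle=\sum_i\lambda_i^t\langle m_i^t,b\rangle$. Each $\langle m_i^t,b\rangle$ is $O(D\delta)$ by (10) and (12), so replacing $\lambda^t$ by $\mu$ costs $O(D^2\delta^2)$. Using (11) and (12),
$$s^t=\delta\sigma^t+\frac\eta n\sum_{k=1}^Ds^{t-k}\sum_i\mu_ih_i\pi_{i,k}^t+O(D^3\delta^2).$$
In case (i) of Definition 3.1, $\pi_{i,k}^t$ does not depend on $i$, so the inner sum vanishes. In case (ii), (3) shows that $\mu_ih_i$ is $O(D^{-6})$ on the windows and $O(D^{-3})$ elsewhere. In both cases,
$$s^t-\delta\sigma^t=\begin{cases}O(\delta D^{-5})&\text{on the windows},\\ O(\delta D^{-2})&\text{everywhere}.\end{cases}\tag{15}$$
Since $\sigma^t=v+O(D^{-1/2})$, this proves the speed bound in (H$_{t+1}$). Then (14) gives $\|d^t\|=O(\delta)$ and $\|d^t+s^tb\|=O(D\delta^2)\le D^2\delta^2$. It remains to bound $U^{t+1}$.

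**Step 4: the offset from the track.** Taylor's formula and (11)–(14) give
$$f_i(x^{t+1})-f_i(x^t)=-\eta\|d^t\|^2+\eta h_i\,\Delta z^t\Big(\frac{s^t}2+\sum_{k=1}^D\pi_{i,k}^ts^{t-k}\Big)+O(D^3\delta^3).$$
Apply $\Pi$ to this vector of increments. The first term disappears. Moreover, $\Pi(f_i)_i=\delta(\Pi\psi+U)$ and $\Pi\psi'=Av\,\Pi h$. Hence
$$U^{t+1}-U^t=\Delta z^t\,\Pi\Big(\frac{\eta h_i}\delta\Big(\frac{s^t}2+\sum_k\pi_{i,k}^ts^{t-k}\Big)-Avh_i\Big)_i+O(D^3\delta^2).\tag{16}$$
In particular, $U$ and $\sigma$ change by $O(D\delta)$ per round. We claim that
$$\|h(z^t)\|\,|s^{t-k}-\delta\sigma^t|=O(\delta D^{-5})\qquad(0\le k\le D).\tag{17}$$
There are three cases.

- If $t<D$, then $z^t\in[0,1]$ and $h(z^t)=0$.
- If $z^t$ lies in the support of a copy of $a$, the last $D$ iterates lie in the same window. The first line of (15) applies.
- Otherwise $\|h(z^t)\|=O(D^{-3})$, and the second line of (15) suffices.

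Insert (17) into (16), and write $\eta(\ell_i^t+\frac12)=A+\eta(\ell_i^t-\tau)$. Since $\mu'=0$ on the windows,
$$(\sigma-v)\,\Pi h=\frac{\langle\mu',U\rangle}{n}\,\Phi''=-\frac{D^{-3}}{n}\,\mu'\mu'^\top U .$$
With $Q=A\mu'\mu'^\top/n$, we obtain
$$U^{t+1}-U^t=-D^{-3}\Delta z^t\,Q(z^t)U^t+\eta^2\delta\,(\sigma^t)^2\,\Pi\big((\ell_i^t-\tau)h_i\big)_i+O(\delta D^{-4}).\tag{18}$$

**Step 5: averaging and contraction.** Let $t_j$ be the first round with $z\ge jP$. The speed is at least $\delta v_0/2$, so each period lasts $O(1/\delta)$ rounds.

Cut the rounds of a period, up to round $t$, into blocks of length $M=D^{12}$. Within a block, $\sigma^2h_i$ varies by $O(MD\delta)$. By (8), the middle term of (18) sums over a complete block to
$$O(M\delta D^{-4})+O(M\delta\cdot D\cdot MD\delta)=O(M\delta D^{-4}).$$
An incomplete block contributes $O(M\delta D)=O(D^{-7})$. So the last two terms of (18) sum to $O(D^{-4})$ over any initial part of a period.

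It follows that $U=U^{t_j}+O(D^{-3})$ throughout period $j$, up to time $t+1$. Substitute this into the first term of (18) and compare the resulting Riemann sum with its integral. For each completed period,
$$U^{t_{j+1}}=(I-D^{-3}\bar Q)\,U^{t_j}+O(D^{-4}),\qquad \bar Q=\int_0^PQ(z)\,dz .$$
The loop visits $N$ affinely independent points, so its derivatives span $W$. Hence $cI\preceq\bar Q\preceq CI$ on $W$, uniformly in $D$. Therefore
$$\|U^{t_{j+1}}\|\le(1-cD^{-3})\|U^{t_j}\|+O(D^{-4}).$$
Since $U^0=0$, we get $\|U^{t_j}\|=O(1/D)$ uniformly in $j$. Thus $\|U^{t+1}\|=O(1/D)\le D^{-1/2}$, which completes the induction.

**Putting together.** First, $\|d^t\|\ge s^t\ge\delta v_0/2$, and so $z^t\ge\eta\delta v_0t/2$. By Lemma A.3,
$$f_i(x^t)-f_i(x^0)=\delta\psi_i(z^t)+O(\delta)\ge c\delta^2t-O(\delta).$$

Next, take any $\lambda$ in the simplex. The vector $\sum_i\lambda_ig_i^t$ has $w$-component $G(\lambda-\mu)$, and its inner product with $b$ is $-\delta n\sigma^t+\delta\langle\lambda-\mu,\psi'\rangle$. If $\|\lambda-\mu\|\ge\delta$, the former has norm at least $\delta$. Otherwise the latter is at most $-\delta v_0/2$. In either case the vector has norm $\Omega(\delta)$.

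By Lemma A.3, the initial gaps are at most a constant $\Delta_0\ge1$. This proves the theorem for $L=1$ and $\Delta=\Delta_0$, with $\varepsilon=\Omega(\delta^2)=\Omega(D^{-40})$. For $p=1$, one fixed large $D$ works for all $t$.

For general $L$ and $\Delta$, build the instance for the normalized step $\eta L$. Then replace $f_i(x)$ by $L\rho^2f_i(x/\rho)$, where $\rho^2=\Delta/(L\Delta_0)$. ∎

### A.4 Proofs of the Corollaries

**Corollary 4.1.** The upper bound on $1/(\eta^*L)$ is Theorem 4.1(a). For the lower bound, the pair $\lambda^*=e_1$, $h^*=\mathbf 1-e_1$ satisfies (ii) with gain $(N-1)/N$. At every step covered by Theorem 4.2, the worst-case $\Psi_T$ is at least $cL\Delta/(2\log^{40}T)$, so the step is not safe. Finally, $\tau+\frac12=\frac{2-\gamma}{2\gamma}$ and $\nu\le4(\tau+\frac12)/\sqrt{N-1}$. ∎

**Corollary 4.2.** For $\lambda\in\Lambda_\chi$ and $c=1/(1+\chi^2)$,
$$\|u-c\lambda\|_1\le\sqrt N\,\|u-c\lambda\|\le\sqrt{(1-c)^2+c^2\chi^2}=\kappa_\chi .$$
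Theorem 4.1(b) gives the upper bound.

For the lower bound, assume $\kappa_\chi>2/N$, as the claim is otherwise trivial. Let $k$ be the smallest integer with $\kappa:=1-2k/N\le\kappa_\chi$. Then $k\ge1$ and $\kappa>\kappa_\chi-2/N>0$. Let $\lambda^*$ spread mass $\frac12$ evenly over $k$ clients, on which $h_i^*=-1$. Let it spread the other half evenly over the remaining clients, on which $h_i^*=1$. Then
$$N\|\lambda^*-u\|^2=\frac{\kappa^2}{1-\kappa^2}\le\chi^2 .$$
The pair satisfies (i) with gain $\kappa$, and Theorem 4.2 applies. ∎

**Corollary 4.3.** We have $\tilde d^t=\bar m^t$, so FedAvgM is (1) with $\Lambda=\{u\}$. Theorem 4.1(c) applies with $\nu=0$.

On the hard instance for the simplex, $d^t\ne0$, and (13) gives $\langle\tilde d^t,d^t\rangle=\|d^t\|^2$. The projection of $\tilde d^t$ onto the line spanned by $d^t$ is therefore $d^t$ itself. By induction, the extended method follows the FedAWARE trajectory. By Theorem 4.2, every client's loss along it tends to $+\infty$. ∎
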